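# Asymptotic risk and phase transition of $l_1$-penalized robust estimators under design-dependent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $l_1$-penalized least absolute deviation (LAD) and Huber regression with Gaussian design as $n/p\to\delta$. For finite-variance noise independent of the design, Huang (2020) computed the asymptotic risk and showed that its phase boundary is the Donoho–Tanner curve. We allow the noise to have no moments and an arbitrary conditional law given the covariates. If a fraction $\epsilon$ of the coefficients and a fraction $\kappa$ of the errors may be arbitrarily large, the worst-case risk has a sharp transition at an explicit surface $\delta=\delta_c(\epsilon,\kappa)$. This surface is the Donoho–Tanner curve at $\kappa=0$, and for $\kappa>0$ it lies strictly above the known threshold for independent outliers. Above it we obtain the exact asymptotic risk under an anti-concentration condition. Below it the estimator breaks down for all tuning parameters simultaneously. For $k$-sparse signals with $k=o(p)$, we also find the exact constant in the sample size needed against an adversary who sees the whole design.

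*Key words and phrases.* Breakdown, contamination, mean square error, phase transition, robust regression.

## 1. Introduction

### 1.1. Motivation

Suppose that we observe
$$y_i=x_i^T\beta_0+\xi_i,\qquad x_i\sim N(0,I_p),\quad i=1,\dots,n,$$
where $\beta_0$ has about $\epsilon p$ nonzero entries and $n/p\to\delta$. Huang [8] derived the limiting risk of the $l_1$-penalized LAD and Huber estimators. The same paper shows that the minimax risk is finite for $\delta>\delta_c(\epsilon)$ and infinite for $\delta<\delta_c(\epsilon)$, where $\delta_c(\epsilon)$ is also the phase boundary of the LASSO.

That theory takes the noise to be independent of the design and of finite variance. A robust loss, however, is meant to protect against gross errors, whose occurrence and sign may depend on the covariates. We remove both restrictions and prove three results.

1. The worst-case risk has a sharp transition at the surface (3.2) (Theorem 3.2, our main result). We also determine which tuning parameters are safe (Theorem 3.1).
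2. The exact risk formula extends to noise with arbitrary dependence on the covariates (Theorem 2.1).
3. When $k=o(p)$, the threshold against a fully adaptive adversary is $n\sim 2k\log(p/k)/(1-D_\kappa(0))$, with $D_\kappa(0)$ given in (3.4) (Theorem 3.3).

### 1.2. Related work

For noise independent of the design, Thrampoulidis, Abbasi and Hassibi [13] characterized the error of regularized M-estimators, and Han and Shen [7] proved universality results. Donoho and Montanari [4] studied variance breakdown without a penalty. Bellec and Koriyama [1] proved that the limiting equations are solvable and located the perfect-recovery threshold. For $l_1$-LAD with a fraction $\kappa$ of independent outliers, their threshold is $\delta_c(\epsilon)/(1-\delta_c(\kappa))$.

Exact asymptotics with design-dependent noise are known for particular index models. Vilucchio et al. [14] treat ridge penalties, and Zhou, Venkataramanan and Zou [17] treat unpenalized heteroscedastic Huber regression. The work closest to Theorem 2.1 is that of Zhang, Louart, Tiomoko and Liao [16], whose calibration equations are our (2.3)–(2.4) in different notation. They allow non-Gaussian features, but assume a $C^4$ loss with positive curvature, a joint Poincaré inequality for features and responses, and a bounded nondegenerate solution. This excludes LAD, Huber's loss and heavy-tailed noise. None of these three papers gives a worst-case phase boundary.

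For adversarial errors, Dwork, McSherry and Talwar [5] found the critical fraction $\kappa_0\approx0.239$ for LAD when $n/p$ is large. Karmalkar and Price [9] showed that $O(k\log(p/k))$ observations suffice for $l_1$-constrained LAD when $\kappa<\kappa_0$, uniformly over signals and with an unspecified constant. Rates for $l_1$-Huber appear in [3]. Theorem 3.3 gives the exact constant for the penalized estimator and a fixed signal.

## 2. Asymptotic behavior under design-dependent noise

### 2.1. The estimator

Let $\rho$ be convex, with $\rho(0)=0<\rho(z)$ for $z\ne0$ and $\rho(z)/|z|\to1$ as $|z|\to\infty$. Then $\rho$ is 1-Lipschitz. Examples are LAD and Huber's loss divided by its threshold. Define
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\sum_{i=1}^n\rho(y_i-x_i^T\beta)+\lambda\sqrt n\,\|\beta\|_1\Big\}.\tag{2.1}$$
This is the estimator of [8] after rescaling the design matrix $X$ to $X/\sqrt n$ and $\beta$ to $\sqrt n\beta$. Fix $\epsilon\in(0,1)$, $\kappa\in[0,1)$ and $B\ge0$.

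**Assumption 1.** $n/p\to\delta\in(0,\infty)$.

**Assumption 2.** The pairs $(x_i,\xi_i)$ are independent copies of $(x,\xi)$, where $x\sim N(0,I_p)$. The conditional law of $\xi$ given $x$ is arbitrary and may change with $n$.

**Assumption 3.** At most $\epsilon p$ entries of the deterministic vector $\beta_0$ exceed $B/\sqrt n$ in absolute value, and $\mathbb P(|\xi|>B)\le\kappa$.

**Assumption 4.** $\sup_n\sup_{h\in\mathbb R^p,\,y\in\mathbb R}\mathbb P(|\xi-x^Th-y|\le a)\to0$ as $a\downarrow0$.

Assumption 4 is used only in Section 2.3. It holds if the conditional densities of $\xi$ are uniformly bounded, or if $\xi$ is independent of $x$ with a fixed continuous law.

Throughout, $W,Z\sim N(0,1)$ and $g\sim N(0,I_p)$ are independent of each other and of the data. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\eta(z;a)=\operatorname{sign}(z)(|z|-a)_+$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the $L^2$ norm of a scalar random variable. "With overwhelming probability" (w.o.p.) means with probability at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

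### 2.2. Admissible tuning parameters

Let $z_\kappa=\Phi^{-1}(1-\kappa/2)$ and
$$\mathcal U_\kappa=\{u=u(W,Z):\ |u|\le1,\ \ u=-\operatorname{sign}W\text{ on }\{|W|>z_\kappa\}\}.$$
Put
$$q(\alpha)=\{\epsilon+(1-\epsilon)E\eta(Z;\alpha)^2\}^{1/2},\qquad K(\tau)=\tau\,q(\lambda/\tau)/\sqrt\delta,\qquad K(0)=0 .$$
Both are $L^2$ norms of nonnegative convex functions of their argument, so both are convex. The function $q$ decreases and $K$ increases. We call $\lambda>0$ *admissible* if $\Delta(\lambda)>0$, where
$$\Delta(\lambda)=\max_{u\in\mathcal U_\kappa}\min\big\{E[uW]-\lambda\sqrt{\epsilon/\delta},\ \ E[uZ]-K(\|u\|)\big\}.\tag{2.2}$$

Any given $\lambda>0$ is admissible at any given $\delta$ once $\epsilon$ and $\kappa$ are small. To see this, clip $a(W+Z)$ to $[-1,1]$. At $\epsilon=\kappa=0$, both terms in (2.2) are then $a+o(a)$ as $a\downarrow0$. Positivity persists for small $\epsilon,\kappa$ after redefining $u$ on $\{|W|>z_\kappa\}$.

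### 2.3. Fixed-point equations and asymptotic risk

For $b>0$, let $\psi_b(r)$ be the unique $u$ satisfying $u\in\partial\rho(r-bu)$. Given $\mu\in\mathbb R^p$ and $\sigma,b>0$, set
$$\begin{gathered}r=\xi-x^T\mu-\sigma Z,\quad u=\psi_b(r),\quad \tau=\|u\|,\quad m=E[ux],\quad \omega=-E[uZ]/\sigma=E\psi_b'(r),\\ H=\eta\Big(\beta_0+\mu+\frac{m+\tau g/\sqrt n}{\omega};\ \frac{\lambda}{\omega\sqrt n}\Big)-\beta_0 .\end{gathered}\tag{2.3}$$
The fixed-point equations are
$$\mu=EH,\qquad \sigma^2=E\|H-\mu\|^2,\qquad b\omega=n^{-1}E\|\beta_0+H\|_0.\tag{2.4}$$

**Proposition 2.1.** *Suppose Assumptions 1–4 hold and $\lambda$ is admissible. For all large $n$, (2.4) has a solution. Uniformly over these $n$ and all solutions, $\|\mu\|$ is bounded and $\sigma,b,\tau,\omega$ are bounded away from $0$ and $\infty$.*

**Theorem 2.1.** *Under the same assumptions, take any solutions of (2.4), any 1-Lipschitz functions $f_n:\mathbb R^p\to\mathbb R$ and any $\nu>0$. Then w.o.p. every minimizer in (2.1) satisfies*
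$$|f_n(\hat\beta-\beta_0)-Ef_n(H)|\le\nu .$$
*In particular, $\|\hat\beta-\beta_0\|^2-(\|\mu\|^2+\sigma^2)\to0$ almost surely.*

If the laws of $\xi$ and the empirical laws of $\sqrt n\beta_0$ are tight, then $\epsilon$ and $\kappa$ can be made arbitrarily small by increasing $B$. The theorem then applies to every $\delta$ and $\lambda>0$.

If moreover $\xi$ is independent of $x$, Stein's identity gives $m=-\omega\mu$. We recover the equations of [8, Theorem 2.1], with $a_\star=b$, $\tau_\star=\tau/\omega$, $\theta_\star=\lambda/\omega$ and $\sigma_\star^2=\|\mu\|^2+\sigma^2$.

## 3. Phase transition and minimax risk

### 3.1. The phase boundary

For $\theta\in[0,\pi/2]$, let $G_\theta=W\cos\theta+Z\sin\theta$ and
$$\begin{aligned}N_\epsilon(\theta)&=\inf_{\alpha\ge0}\{\alpha\sqrt\epsilon\cos\theta+q(\alpha)\sin\theta\},\\ D_\kappa(\theta)&=\inf_{A\ge0}E\big[\eta(G_\theta;A)^2\,1_{|W|\le z_\kappa}+(G_\theta+A\operatorname{sign}W)^2\,1_{|W|>z_\kappa}\big].\end{aligned}\tag{3.1}$$
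Reading a ratio with zero denominator as $\infty$, define
$$\boxed{\ \delta_c(\epsilon,\kappa)=\sup_{0<\theta<\pi/2}\frac{N_\epsilon(\theta)^2}{1-D_\kappa(\theta)}\ }\tag{3.2}$$
The Donoho–Tanner curve is $\delta_c(\epsilon)=\min_{\alpha\ge0}\{\epsilon\alpha^2+q(\alpha)^2\}$. Let $\kappa_0=2\Phi(-\sqrt{2\log2})\approx0.239$.

**Proposition 3.1.** *We have $\delta_c(\epsilon,0)=\delta_c(\epsilon)=\lim_{\kappa\downarrow0}\delta_c(\epsilon,\kappa)$, and $\delta_c(\epsilon,\kappa)<\infty$ if and only if $\kappa<\kappa_0$. For $0<\kappa<\kappa_0$,*
$$\frac{\delta_c(\epsilon)}{1-\delta_c(\kappa)}<\delta_c(\epsilon,\kappa)\le\frac{\delta_c(\epsilon)}{1-D_\kappa(0)},\tag{3.3}$$
$$D_\kappa(0)=2\Phi(-A)+4A\phi(z_\kappa)<1,\quad\text{where }\ \phi(A)-A\Phi(-A)=2\phi(z_\kappa).\tag{3.4}$$
*For $\kappa\ge\kappa_0$, $D_\kappa(0)=1$.*

The left side of (3.3) is the threshold for independent outliers. Dependence on the design therefore has a strictly positive cost at every contamination level.

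### 3.2. Stability and breakdown

We say that the estimator *breaks down on* $I\subset[0,\infty)$ if the following holds for every $R$. There is a sequence of instances satisfying Assumptions 1–3 such that, with probability tending to one, every minimizer for every $\lambda\in I$ has $\|\hat\beta-\beta_0\|>R$.

**Theorem 3.1.** *Let $\lambda>0$.*

*(a) If $\Delta(\lambda)>0$, there is $C=C(\delta,\epsilon,\kappa,\lambda,\rho)$ such that, under Assumptions 1–3, w.o.p. every minimizer satisfies $\|\hat\beta-\beta_0\|\le C(1+B)$. For LAD the bound is $CB$, so recovery is exact when $B=0$.*

*(b) If $\kappa>0$ and $\Delta(\lambda)<0$, the estimator breaks down on $\{\lambda\}$.*

**Theorem 3.2.**

*(a) If $\delta>\delta_c(\epsilon,\kappa)$, some $\lambda>0$ is admissible.*

*(b) If $\delta<\delta_c(\epsilon,\kappa)$, the estimator breaks down on $[0,\infty)$ when $\kappa>0$. When $\kappa=0$ it breaks down on $[\lambda_0,\infty)$ for every $\lambda_0>0$.*

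Thus the worst-case asymptotic error, minimized over $\lambda$, is finite above the surface and infinite below it. The surface is the same for all losses in Section 2.1. Below it, for $\kappa>0$, even an oracle choice of $\lambda$ fails.

Every breakdown statement is proved with the same instance. For $S=\{1,\dots,k\}$, $k=\lfloor\epsilon p\rfloor$ and $\mathbf e=1_S/\sqrt k$, take
$$\beta_0=-M\mathbf e,\qquad \xi=M\operatorname{sign}(x^T\mathbf e)\quad\text{whenever }|x^T\mathbf e|>z_\kappa,\tag{3.5}$$
where $M$ is large and independent of $n$. The proof allows any noise on the remaining observations.

The transition in [8, Theorems 3.2 and 3.4] follows. Its unbounded half is the case $\kappa=0$ of this construction. Its bounded half follows by taking $\kappa$ small and $B$ large.

### 3.3. Adversarial errors and very sparse signals

**Theorem 3.3.** *Let $X$ have i.i.d. $N(0,1)$ entries and let $\kappa\in(0,1)$. Suppose $k\ge1$, $k/p\to0$ and $n/(2k\log(p/k))\to\gamma\in(0,\infty)$.*

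*(a) If $\gamma(1-D_\kappa(0))>1$, there are constants $c,C>0$ with the following property. Let $\lambda=c\sqrt{2\log(p/k)}$ and let $\beta_0$ be deterministic and $k$-sparse. With probability tending to one, simultaneously for all $B\ge0$ and all error vectors having at most $\kappa n$ entries outside $[-B,B]$, every minimizer satisfies $\|\hat\beta-\beta_0\|\le C(1+B)$. For LAD the bound is $CB$.*

*(b) If $\gamma(1-D_\kappa(0))<1$, then for every $R$ there are $k$-sparse signals and errors satisfying Assumption 2 with the following property. With probability tending to one, at most $\kappa n$ errors are nonzero, and every minimizer for every $\lambda\ge0$ has $\|\hat\beta-\beta_0\|>R$.*

In this regime, an adversary who sees all of $X$ forces the same threshold as one who sees only the row being corrupted.

### 3.4. Technical novelties

Gaussian comparison needs the noise to depend on only a few directions of $x$. Lemma A.1 reduces an arbitrary conditional law to this case. It combines an energy-increment argument in the style of Frieze and Kannan [6] with polynomial approximation of the logarithm, as used by Montanari and Saeed [11]. Lemma A.3 then shows that the single-index contamination in (3.5) is extremal, which makes the upper and lower bounds meet. In Theorem 2.1, an argument about signs of residuals replaces curvature of the loss.

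Several other ingredients come from earlier work:

- Solving fixed-point equations through a convex program in Hilbert space follows [1, 2].
- Corrupting the observations with the largest projections is the attack of [5, 9].
- The proof of Theorem 3.3(a) is a Gordon-type bound like that of Stojnic [12] for strong thresholds.
- The flat test vector in the proof of Theorem 3.3(b) is suggested by the $l_1$ quotient property [15].

## 4. Numerical results

The table gives the factor by which contamination multiplies the sample size $2k\log(p/k)$ for very sparse signals. The entries are rounded evaluations of the formulas; no simulation was performed.

| $\kappa$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 |
|---|---|---|---|---|---|
| Independent outliers, $1/(1-\delta_c(\kappa))$ | 1.07 | 1.26 | 1.49 | 1.75 | 2.05 |
| Design-dependent outliers, $1/(1-D_\kappa(0))$ | 1.28 | 2.53 | 5.93 | 17.4 | 106 |

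## 5. Discussion

The coincidence of the robust and LASSO boundaries found in [8] is the section $\kappa=0$ of a three-dimensional phase diagram. Away from that section, formulas based on independent noise can understate the required sample size by a large factor.

Our proofs require an isotropic Gaussian design and do not cover points on the boundary. Above the boundary we obtain the risk of each instance satisfying Assumption 4, but no closed form for its supremum. The fully adaptive adversary is treated only for $k=o(p)$ and a signal chosen independently of $X$.

## Appendix A: Auxiliary lemmas

For $z\in\mathbb R^n$, write $\langle z\rangle$ for the average of its entries and $\|z\|_n=\langle z^2\rangle^{1/2}$. Scalar operations act entrywise. The error $\hat\beta-\beta_0$ minimizes
$$F(h)=\langle\rho(\boldsymbol\xi-Xh)-\rho(\boldsymbol\xi)\rangle+P(h),\qquad P(h)=\lambda n^{-1/2}(\|\beta_0+h\|_1-\|\beta_0\|_1),$$
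and $F(0)=0$.

For a subspace $V$, write $h=h_V+h_\perp$ for the orthogonal decomposition, and put
$$\sigma_h=\|h_\perp\|,\qquad t_h=g^Th_\perp/\sqrt n .$$
Let $\tilde X$ be an independent copy of $X$ and define $X'h=Xh_V+\tilde Xh_\perp$. Let $\mathbf Z\sim N(0,I_n)$ be independent of everything else.

A random term is called $o(1)$ if, for each fixed $\nu>0$, it is w.o.p. at most $\nu$ in absolute value, uniformly in the parameters involved. We write $o_P(1)$ for convergence in probability. All $o(1)$ estimates below follow from Gaussian concentration, the w.o.p. bound $\|X\|_{\rm op}\le2\sqrt n+\sqrt p$, or Bernstein's inequality with a net in a bounded parameter set of bounded dimension.

In particular, suppose $\dim V$ is bounded and each $\zeta_j$ is a centered $O(1)$-Lipschitz function of $g_j$. Under Assumption 1, $\|\zeta_V\|/\sqrt n=o(1)$, and $\|\zeta\|^2/n$ and $g^T\zeta/n$ are within $o(1)$ of their means.

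**Lemma A.1.** *Suppose Assumptions 1–2 hold. Let $L(\xi,z)$ be measurable and 1-Lipschitz in $z$, with $L(\xi,0)=0$. Fix $R,\nu>0$ and deterministic subspaces $V_0$ of dimension at most 2. There are deterministic subspaces $V\supset V_0$, of dimension bounded in $n$, with the following property. For any deterministic compact $D\subset\{\|h\|\le R\}$ and continuous $f$, w.o.p.*
$$\Big|\min_D\{\langle L(\boldsymbol\xi,Xh)\rangle+f(h)\}-\min_D\{\langle L(\boldsymbol\xi,X'h)\rangle+f(h)\}\Big|\le\nu .$$

*Proof.* Both matrices have operator norm $O(\sqrt n)$ w.o.p. On that event, each of the following four changes moves each minimum by at most $\nu/20$. The parameters can be fixed independently of $n,V,D,f$.

1. Clip the argument $z$ to $[-T,T]$. The error in $L$ is at most $z^2/T$.
2. By Arzelà–Ascoli, replace the clipped loss by one of finitely many 1-Lipschitz functions $L_1,\dots,L_J$ bounded by $T$. Denote its index by $\iota=\iota(\xi)$.
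3. Cover the ball by $e^{O(n)}$ small closed balls. In each one that meets $D$, keep only a minimizer of $f$ over the intersection. Call the resulting finite set $D'$.
4. For a large constant $\vartheta$, replace the minimum by
$$-\frac1{n\vartheta}\log\sum_{h\in D'}\exp\Big\{-\vartheta\sum_iL_{\iota_i}(x_i^Th)-n\vartheta f(h)\Big\}.$$

One observation changes the last expression by at most $2T/n$. By McDiarmid's inequality, it suffices to show that its expectations for $X$ and $X'$ differ by at most $\nu/4$.

Replace the rows one at a time. Conditionally on the other rows, one replacement changes the expectation by
$$\pm\frac1{n\vartheta}E\Big[\log\int e^{-\vartheta L_\iota(x^Th)}d\pi(h)-\log\int e^{-\vartheta L_\iota(x'^Th)}d\pi(h)\Big]$$
for a fixed probability measure $\pi$. Approximate the logarithm on $[e^{-\vartheta T},e^{\vartheta T}]$, within $\vartheta\nu/16$, by a polynomial of degree $d$. Expand the powers as multiple integrals. Each integrand is a bounded function of $\iota$ and at most $d$ linear forms in the row.

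It now suffices to find $V$ with the following property, for a prescribed $\nu'>0$. Whenever $V'\supset V$ and $\dim V'\le\dim V+d$, the laws of $(\iota,x_{V'})$ and $(\iota,x'_{V'})$ are within $\nu'$ in $L^1$.

Let $\pi_V^j=\mathbb P(\iota=j\mid x_V)$ and $\mathcal E(V)=\sum_jE(\pi_V^j)^2\in[0,1]$. With respect to counting measure times Gaussian measure on $V'$, the two laws have densities $\pi^j_{V'}$ and $\pi^j_V$. By Cauchy–Schwarz and orthogonality of martingale increments, their distance is at most
$$\{J(\mathcal E(V')-\mathcal E(V))\}^{1/2}.$$
Starting from $V_0$, replace $V$ by $V'$ whenever this quantity exceeds $\nu'$. The process stops after at most $J/\nu'^2$ steps. ∎

**Lemma A.2.** *Let $n,p,V$ be arbitrary, $D$ compact and $f$ continuous. Let $\mathcal L:\mathbb R^n\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_n$; it may depend on the data. Define*
$$\mathcal A(h)=\inf_{v\in\mathbb R^n}\big\{\mathcal L(Xh_V+\sigma_h\mathbf Z+v)+(\|v\|_n-t_h)_+\big\}+f(h),$$
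*and let $\Psi=\min_D\{\mathcal L(X'h)+f(h)\}$. Then*
$$\mathbb P(\Psi<c)\le2\,\mathbb P(\min\nolimits_D\mathcal A\le c).$$
*If $D,\mathcal L,f$ are convex, also $\mathbb P(\Psi>c)\le2\,\mathbb P(\min_D\mathcal A\ge c)$. The infimum in $\mathcal A$ may be restricted to $\|v\|_n\le(t_h)_+$.*

*Proof.* We use the convex Gaussian min–max theorem [13], in the form with auxiliary variables given in [10]. For compact domains and continuous $Q$, it compares
$$\min_{w,w'}\max_u\{u^T\tilde Xw+Q(w,w',u)\}\quad\text{with}\quad\min_{w,w'}\max_u\{\|w\|\mathbf Z^Tu-\|u\|g^Tw+Q(w,w',u)\}.$$
The probability that the first is $<c$ is at most twice the probability that the second is $\le c$. The corresponding upper-tail bound holds for convex domains and convex–concave $Q$.

Condition on the data. Since $\mathcal L$ is 1-Lipschitz,
$$\mathcal L(X'h)=\min_z\max_{\|u\|_n\le1}\{\mathcal L(Xh_V+z)+\langle u(\tilde Xh_\perp-z)\rangle\}.$$
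Apply the theorem with $z$ in a ball, and let its radius increase to infinity. In the comparison problem, the maximum over $u$ is $(\|z-\sigma_h\mathbf Z\|_n-t_h)_+$. Put $v=z-\sigma_h\mathbf Z$.

Finally, shrinking a longer $v$ to norm $(t_h)_+$ reduces the second term by at least as much as it can increase the first. ∎

We next record some elementary inequalities. Let $s=\operatorname{sign}(\xi)1_{|\xi|>B}$, $U(0)=[-1,1]$ and $U(\pm1)=\{\mp1\}$. For $b\ge0$ put
$$\ell_b(s,z)=\max_{u\in U(s)}(uz-bu^2/2),\qquad \ell=\ell_0 .$$
Thus $\ell(0,z)=|z|$ and $\ell(\pm1,z)=\mp z$. For $0<\nu<1$, the constant $C_\nu=\sup_z\{(1-\nu)|z|-\rho(z)\}$ is finite, and it vanishes for LAD. We have
$$\rho(\xi-z)-\rho(\xi)\ge\ell(s,z)-\nu|z|-C_\nu-2B.\tag{A.1}$$
Indeed, the left side is at least $\rho(-z)-2B$ if $s=0$, at least $\rho(-z)$ if $sz<0$, and always at least $-|z|$.

Since $uv+v^2/(2b)\ge-bu^2/2$, for $\tau>0$ and $b=\|v\|/\tau$ we also have
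$$E\ell(s,z+v)+\tau\|v\|\ge E\ell_b(s,z)+b\tau^2/2.\tag{A.2}$$
The same holds for empirical averages.

Under Assumption 3, choose $S$ of size $k=\lfloor\epsilon p\rfloor$ containing the large coordinates of $\beta_0$. Let $\chi=\operatorname{sign}(\beta_0)1_S$. Define $\zeta^\tau_j=\tau g_j$ on $S$ and $\zeta^\tau_j=\eta(\tau g_j;\lambda)$ off $S$. Coordinatewise comparison gives
$$P(h)\ge P_0(h)-2\lambda Bp/n,\qquad P_0(h):=\lambda n^{-1/2}(\chi^Th+\|h_{S^c}\|_1),\tag{A.3}$$
$$P_0(h)-\tau g^Th/\sqrt n\ge(\lambda\chi-\zeta^\tau)^Th/\sqrt n.\tag{A.4}$$
Here $\|\chi\|\le\sqrt k$ and $E\zeta^\tau=0$. Under Assumption 1, $E\|\zeta^\tau\|^2/n\to K(\tau)^2$.

Write $s_*=\operatorname{sign}(W)1_{|W|>z_\kappa}$. For any square-integrable $Y=Y(W,Z)$,
$$E\ell(s_*,Y)=\max_{u\in\mathcal U_\kappa}E[uY].\tag{A.5}$$

**Lemma A.3.** *If $\mathbb P(s\ne0)\le\kappa$, then for all $\mu\in\mathbb R^p$, $\sigma,b\ge0$ and $u\in\mathcal U_\kappa$,*
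$$E\ell_b(s,x^T\mu+\sigma Z)+b\|u\|^2/2\ge\|\mu\|E[uW]+\sigma E[uZ].$$

*Proof.* Realize $W$ as a unit projection of $x$ with $x^T\mu=aW$, where $a=\|\mu\|$. Let $G=aW+\sigma Z$. The function $\ell_b(0,\cdot)$ is nonnegative, even and convex. Hence
$$\varphi(w)=E\ell_b(0,aw+\sigma Z)+a|w|+b/2$$
is nonnegative, even and nondecreasing in $|w|$. Averaging over $Z$ first,
$$E\ell_b(s,G)\ge E\ell_b(0,G)-E[1_{s\ne0}\varphi(W)]\ge E\ell_b(0,G)-E[1_{|W|>z_\kappa}\varphi(W)]=E\ell_b(s_*,G).$$
The last expression is at least $E[uG]-b\|u\|^2/2$. ∎

## Appendix B: Proof of Theorem 3.1

**Part (a).** Let $u_0$ attain $\Delta=\Delta(\lambda)>0$, and put $\tau_0=\|u_0\|\in(0,1]$. Consider the positively homogeneous function
$$\Gamma(h)=\langle\ell(s,Xh)\rangle+P_0(h).$$
Apply Lemma A.1 on the unit sphere, with $V_0=\operatorname{span}(\chi)$ and tolerance $\Delta/4$. Let $\mathcal A$ be the associated function from Lemma A.2.

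We may restrict to $\|v\|_n\le(t_h)_+$, which is bounded w.o.p. Use $(\|v\|_n-t_h)_+\ge\tau_0\|v\|_n-\tau_0t_h$. By (A.2), uniform concentration in $(h_V,\sigma_h,b)$ and Lemma A.3,
$$\langle\ell(s,Xh_V+\sigma_h\mathbf Z+v)\rangle+\tau_0\|v\|_n\ge\|h_V\|E[u_0W]+\sigma_hE[u_0Z]-o(1).$$
Since $\chi\in V$, (A.4) gives
$$P_0(h)-\tau_0t_h\ge-\lambda\sqrt{\epsilon/\delta}\,\|h_V\|-K(\tau_0)\sigma_h-o(1).$$
Therefore $\mathcal A(h)\ge\Delta(\|h_V\|+\sigma_h)-o(1)\ge\Delta-o(1)$ on the sphere.

Lemmas A.1 and A.2 now give $\Gamma(h)\ge\Delta\|h\|/2$ for all $h$, w.o.p. Combining this with (A.1) for small $\nu$ and with (A.3),
$$F(h)\ge\Delta\|h\|/4-C_\nu-2B(1+\lambda p/n).$$
Every minimizer has $F\le0$, which proves (a).

The converse statements rest on two lemmas. For the instance (3.5), let $W_i=x_i^T\mathbf e$, and in these lemmas put $s_i=\operatorname{sign}(W_i)1_{|W_i|>z_\kappa}$. Define
$$\Gamma_1(h)=\langle\ell(s,Xh)\rangle,\qquad\Gamma_2(h)=\|h_{S^c}\|_1/\sqrt k-\mathbf e^Th,\qquad\Lambda=\lambda\sqrt{k/n}.$$
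Neither function depends on $M$ or $\lambda$.

**Lemma B.1.** *Given $R,c>0$ and $C_X\ge1$, there is $M=M(R,c,C_X,\rho)$ with the following property. Suppose $\|X\|_{\rm op}\le C_X\sqrt n$, and some $h_0$ with $\|h_0\|\le3$ satisfies $\Gamma_1(h_0)+\Lambda\Gamma_2(h_0)\le-c(1+\Lambda)$. Then $F$ has no minimizer in $\{\|h\|\le R\}$.*

*Proof.* On that ball, $F\ge-C_XR(1+\Lambda)$.

If $s_i=0$, then $\rho(\xi_i-z)-\rho(\xi_i)\le|z|$. If $s_i\neq0$, treating $|z|\le M/2$ and $|z|>M/2$ separately gives
$$\rho(Ms_i-z)-\rho(Ms_i)\le-s_iz+a_M|z|+4z^2/M,$$
where $a_M\to0$ as $M\to\infty$. Also $P(h)\le\Lambda\Gamma_2(h)+\Lambda\|h\|^2/(2M)$, because $(y-a)_+\le y^2/(4a)$ for $a>0$.

Choose $T$ with $cT>C_XR+1$. For large $M$ these bounds yield
$$F(Th_0)\le(1-cT)(1+\Lambda)<-C_XR(1+\Lambda).\qquad∎$$

**Lemma B.2.** *Suppose Assumption 1 holds. Fix $a\in[0,2]$, $\sigma\in[0,1]$, $\alpha\ge0$ and $v=v(W,Z)$ with*
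$$\|v\|\le t:=\sigma\{q(\alpha)-\alpha q'(\alpha)\}/\sqrt\delta .$$
*For every $\nu'>0$, with probability tending to one there is $h_0$ with $\|h_0\|\le3$ and*
$$\Gamma_1(h_0)\le E\ell(s_*,aW+\sigma Z+v)+\nu',\qquad\Gamma_2(h_0)\le-a-\sigma q'(\alpha)/\sqrt\epsilon+\nu'.$$

*Proof.* Take $V=\operatorname{span}(\mathbf e)$. Then $(s,X)$ and $(s,X')$ have the same law. Let $D$ be the convex compact set of $h$ with $h_V=a\mathbf e$ and $\sigma_h\le1$ that satisfy the stated bound on $\Gamma_2$.

Let $\zeta_j=g_j$ on $S$ and $\zeta_j=\eta(g_j;\alpha)$ off $S$. Since $qq'=-(1-\epsilon)E|\eta(Z;\alpha)|$, the law of large numbers gives
$$\|\zeta_\perp\|^2/p\to q^2,\qquad g^T\zeta_\perp/p\to q^2-\alpha qq',\qquad\|\zeta_{S^c}\|_1/p\to-qq'.$$
Thus $h=a\mathbf e+\sigma\zeta_\perp/\|\zeta_\perp\|$ lies in $D$ with probability tending to one, and $t_h\to t$ in probability. In Lemma A.2, take $f=0$ and $v_i=v(W_i,Z_i)$. This gives
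$$\mathcal A(h)\le E\ell(s_*,aW+\sigma Z+v)+o_P(1).$$
The convex half of that lemma finishes the proof. ∎

**Part (b).** The set $\mathcal U_\kappa$ is convex and weakly compact, and both terms in (2.2) are concave and continuous in $u$. By the minimax theorem, $\Delta(\lambda)<0$ yields $\theta\in[0,\pi/2]$ with
$$\max_{u\in\mathcal U_\kappa}\{E[uG_\theta]-K(\|u\|)\sin\theta\}<\lambda\sqrt{\epsilon/\delta}\cos\theta.\tag{B.1}$$
Let $u_*$ be a maximizer. Put $\tau=\|u_*\|\ge\sqrt\kappa$, $\alpha=\lambda/\tau$ and $(a,\sigma)=(\cos\theta,\sin\theta)$. The number $t$ of Lemma B.2 then equals $K'(\tau)\sin\theta$.

The concave function $E[uG_\theta]-t\|u\|$ has the same gradient at $u_*$ as the objective in (B.1). Hence $u_*$ maximizes it too. By (A.5) and the minimax theorem, there is $v$ with $\|v\|\le t$ and
$$E\ell(s_*,G_\theta+v)=E[u_*G_\theta]-t\tau .$$
Since $\tau K'(\tau)=K(\tau)-\lambda q'(\alpha)/\sqrt\delta$, Lemma B.2 gives
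$$\Gamma_1(h_0)+\Lambda\Gamma_2(h_0)\le E[u_*G_\theta]-K(\tau)\sin\theta-\lambda\sqrt{\epsilon/\delta}\cos\theta+O(\nu').$$
By (B.1) this is negative for small $\nu'$. Apply Lemma B.1 with $C_X=3+\delta^{-1/2}$. ∎

## Appendix C: Proofs of Theorem 3.2 and Proposition 3.1

Let $\mathcal C$ be the closure in $L^2$ of the convex cone $\{Au:A\ge0,\ u\in\mathcal U_\kappa\}$, and let $\Pi$ be the projection onto $\mathcal C$. For $\kappa>0$ the cone is already closed, because $\|Au\|\ge A\sqrt\kappa$.

Pointwise minimization shows that $D_\kappa(\theta)=\|G_\theta-\Pi G_\theta\|^2$. Hence
$$w(\theta):=\sqrt{1-D_\kappa(\theta)}=\|\Pi G_\theta\|=\max\{E[uG_\theta]:u\in\mathcal C,\ \|u\|\le1\}.$$
Also, $N_\epsilon(\theta)$ is the infimum of $y_1\cos\theta+y_2\sin\theta$ over the closed convex set
$$\mathcal Q=\{(y_1,y_2):y_1\ge0,\ y_2\ge q(y_1/\sqrt\epsilon)\}.$$

**Theorem 3.2(a) for $\kappa>0$.** Fix $\delta'\in(\delta_c(\epsilon,\kappa),\delta)$. We claim that $\mathcal Q$ meets the compact convex set
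$$\{\sqrt{\delta'}(E[uW],E[uZ]):u\in\mathcal C,\ \|u\|\le1\}.$$
Otherwise strict separation gives $\theta\in[0,\pi/2]$ with $\sqrt{\delta'}w(\theta)<N_\epsilon(\theta)$. Here $\theta\ne0$, since $N_\epsilon(0)=0$. If $\theta=\pi/2$, we may decrease it slightly, because $w$ is continuous and $N_\epsilon(\theta)\ge N_\epsilon(\pi/2)\sin\theta$. This contradicts (3.2).

Consequently, there are $u\in\mathcal U_\kappa$ and $\alpha\ge0$ such that
$$\sqrt{\delta'}E[uW]\ge\alpha\sqrt\epsilon\,\|u\|,\qquad\sqrt{\delta'}E[uZ]\ge q(\alpha)\|u\|>0 .$$
If $\alpha>0$, then $\lambda=\alpha\|u\|$ is admissible.

If $\alpha=0$, let $u^+=\operatorname{sign}W-2s_*$, the unique maximizer of $E[uW]$ over $\mathcal U_\kappa$. Since $E[u^+Z]=0$, we have $u\ne u^+$. Moving $u$ slightly toward $u^+$ makes $E[uW]>0$ and preserves $E[uZ]>\|u\|/\sqrt\delta$. As $K(\tau)\le\tau/\sqrt\delta$, every small $\lambda>0$ is admissible.

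**Theorem 3.2(b).** Choose $\theta\in(0,\pi/2)$ and $\nu\in(0,1)$ with
$$w(\theta)+2\nu\le N_\epsilon(\theta)/\sqrt\delta .$$
Let $\alpha$ attain $N_\epsilon(\theta)$. Then $\sqrt\epsilon\cos\theta+q'(\alpha)\sin\theta\ge0$, with equality if $\alpha>0$. In Lemma B.2 take
$$a=\cos\theta+\nu,\qquad\sigma=\sin\theta,\qquad v=-\Pi G_\theta-\nu W+\nu s_* .$$
Then $t=N_\epsilon(\theta)/\sqrt\delta\ge\|v\|$ and $-a-\sigma q'(\alpha)/\sqrt\epsilon\le-\nu$.

The variable $G_\theta-\Pi G_\theta$ lies in the polar cone of $\mathcal C$, and $E[us_*]=-\kappa$ for every $u\in\mathcal U_\kappa$. So (A.5) gives
$$E\ell(s_*,aW+\sigma Z+v)=E\ell(s_*,G_\theta-\Pi G_\theta+\nu s_*)\le-\nu\kappa.\tag{C.1}$$
With probability tending to one, a single $h_0$ therefore has
$$\Gamma_1(h_0)\le-\nu\kappa+\nu',\qquad \Gamma_2(h_0)\le-\nu+\nu'.$$
For small $\nu'$, the hypothesis of Lemma B.1 holds with one constant $c$ for all $\lambda\ge0$ if $\kappa>0$. If $\kappa=0$, it holds for all $\lambda\ge\lambda_0$.

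**Proposition 3.1.** The point of $\mathcal Q$ nearest the origin has squared norm $\delta_c(\epsilon)$. Both its coordinates are positive, since $q'(0)<0$. Thus $\max_\theta N_\epsilon(\theta)^2=\delta_c(\epsilon)$, and the maximum is attained at some $\theta_c\in(0,\pi/2)$. Since $D_0\equiv0$, we get $\delta_c(\epsilon,0)=\delta_c(\epsilon)$.

Let $\kappa>0$ and $f_A(y)=(y+A)^2-\eta(y;A)^2$. This function is nonnegative and nondecreasing. For $A>0$ it is strictly increasing on $[-A,\infty)$. The expectation in (3.1) equals
$$E\eta(Z;A)^2+E[f_A(G_\theta\operatorname{sign}W)1_{|W|>z_\kappa}].\tag{C.2}$$
The second term is at most $E[f_A(|G_\theta|)1_{|G_\theta|>z_\kappa}]$. Hence $D_\kappa(\theta)\le D_\kappa(0)$, which gives the upper bound in (3.3).

Given $|W|>z_\kappa$, the variable $|W|$ is strictly stochastically larger than a standard normal variable. For $A>0$ and $\theta<\pi/2$, (C.2) therefore strictly exceeds
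$$E\eta(Z;A)^2+\kappa Ef_A(Z)=\kappa(1+A^2)+(1-\kappa)E\eta(Z;A)^2\ge\delta_c(\kappa).$$
At $A=0$, (C.2) equals $1>\delta_c(\kappa)$. The infimum over $A$ is attained, so $D_\kappa(\theta_c)>\delta_c(\kappa)$. This proves the lower bound in (3.3).

At $\theta=0$, (C.2) is convex in $A$. For $A\le z_\kappa$ it equals $E\eta(Z;A)^2+8A\phi(z_\kappa)$, with derivative
$$8\phi(z_\kappa)-4\{\phi(A)-A\Phi(-A)\}.$$
If $\kappa\ge\kappa_0$, this is nonnegative at $0$, so $D_\kappa(0)=1$. Otherwise it has a root in $(0,z_\kappa)$, and substitution gives (3.4). In particular $D_\kappa(0)$ is continuous in $\kappa$ and tends to $0$ as $\kappa\downarrow0$. By (3.3), $\delta_c(\epsilon,\kappa)$ is finite for $\kappa<\kappa_0$ and tends to $\delta_c(\epsilon)$.

Conversely, if $\delta_c(\epsilon,\kappa)<\infty$, some $\lambda$ is admissible for large $\delta$. This forces $E[u^+W]=2\phi(0)-4\phi(z_\kappa)>0$, that is, $\kappa<\kappa_0$.

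**Theorem 3.2(a) for $\kappa=0$.** Choose $\kappa'>0$ with $\delta>\delta_c(\epsilon,\kappa')$, and use $\mathcal U_{\kappa'}\subset\mathcal U_0$. ∎

## Appendix D: Proof of Theorem 3.3

**Part (a).** Here $\kappa<\kappa_0$. Let $A$ be as in (3.4), and choose $S\supset\operatorname{supp}\beta_0$ of size $k$. Write $|z|_{(1)}\ge\dots\ge|z|_{(n)}$ for the ordered absolute entries of $z$. For small $\nu>0$ define
$$\mathcal L(z)=\frac1n\Big\{-\sum_{i\le\kappa n}|z|_{(i)}+(1-\nu)\sum_{i>\kappa n}|z|_{(i)}\Big\}.$$
Use the Lipschitz bound on the large errors and (A.1) on the others. For every permitted error vector,
$$F(h)\ge\mathcal L(Xh)+P_0(h)-C_\nu-2B.\tag{D.1}$$

Set $u_i=-1$ for $i\le\kappa n$, and $u_i=(1-\nu)\min(|\mathbf Z|_{(i)}/A,1)$ otherwise. Sorting absolute values is a contraction, so
$$\mathcal L(\mathbf Z+v)\ge\frac1n\sum_iu_i|\mathbf Z|_{(i)}-\|u\|_n\|v\|_n .$$
By the law of large numbers, $\|u\|_n\to\tau$ and $n^{-1}\sum_iu_i|\mathbf Z|_{(i)}\to\tau w_\nu$, for constants $\tau>0$ and $w_\nu$ depending on $\nu$. At $\nu=0$ the limiting profile is $\operatorname{sign}(W)\,\Pi W/A$. Hence $w_\nu\to w(0)>\gamma^{-1/2}$ as $\nu\downarrow0$.

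Fix $\nu$ with $w_\nu>(1+\nu)\gamma^{-1/2}$. Put $\tau'=(1+\nu)\tau$ and $\lambda=\tau'\sqrt{2\log(p/k)}$. Since $E\eta(Z;\alpha)^2\le e^{-\alpha^2/2}$,
$$E\|\zeta^{\tau'}\|^2\le2\tau'^2k=o(n).$$

Apply Lemma A.2 on the unit sphere with $V=\{0\}$ and $f=P_0$. Bound $(\|v\|_n-t_h)_+$ below by $\|u\|_n(\|v\|_n-t_h)$, and use (A.4) with parameter $\|u\|_n$. The norm of $\zeta^\tau$ is nondecreasing in its parameter, and $\|u\|_n\le\tau'$ with probability tending to one. Hence
$$\min_{\|h\|=1}\mathcal A(h)\ge\tau w_\nu-\lambda\sqrt{k/n}-o_P(1)=\tau\{w_\nu-(1+\nu)\gamma^{-1/2}\}-o_P(1).$$
So for some $c'>0$, with probability tending to one, $\mathcal L(Xh)+P_0(h)\ge c'\|h\|$ for all $h$. This event does not involve the errors, and (D.1) proves (a).

**Part (b).** By continuity of $D_\kappa(0)$, we may run the construction with a slightly smaller positive contamination level, still written $\kappa$. The original budget is then respected with probability tending to one. Use (3.5) with the present $k$ and with zero noise on the other observations.

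Choose $\nu\in(0,1)$ with $w(0)+2\nu<\gamma^{-1/2}$. Let $V=\operatorname{span}(\mathbf e)$ and
$$D=\{h:h_V=(1+\nu)\mathbf e,\ \sigma_h\le1,\ \|h_{S^c}\|_1\le\sqrt k\}.$$
On $D$ we have $\Gamma_2\le-\nu$.

For a large fixed integer $J$, let $h_\perp$ equal $\operatorname{sign}(g_j)/(J\sqrt k)$ at the $Jk$ indices $j\notin S$ with the largest $|g_j|$, and zero elsewhere. Then $h=(1+\nu)\mathbf e+h_\perp\in D$ and $\sigma_h=J^{-1/2}$.

For each $a\in(0,1)$, the number of $j\notin S$ with $|g_j|>\sqrt{2a\log(p/k)}$ is binomial, and its mean divided by $k$ tends to infinity. Thus $t_h\ge\gamma^{-1/2}-o_P(1)$.

Take $v=-\Pi W-\nu W+\nu s_*$, evaluated at the $W_i$. Inequality (C.1) also holds at $\theta=0$, so with $f=0$,
$$\mathcal A(h)\le-\nu\kappa+J^{-1/2}+o_P(1).$$
For large $J$, the convex half of Lemma A.2 gives $\min_D\Gamma_1\le-\nu\kappa/2$ with probability tending to one. Apply Lemma B.1 with $C_X=2+\sqrt{p/n}$. In this regime $M$ may depend on $n$. ∎

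## Appendix E: Proofs of Proposition 2.1 and Theorem 2.1

### Proof of Proposition 2.1

Let $H=H(g)\in\mathbb R^p$ and $v=v(x,\xi,Z)$ be square integrable, and let $\sigma\in\mathbb R$. Write $\mu=EH$, $t=E[g^TH]/\sqrt n$ and $e=\xi-x^T\mu-\sigma Z-v$. Consider the convex program
$$\text{minimize }\ \mathcal J=E[\rho(e)-\rho(\xi)]+EP(H)\quad\text{subject to}\quad (E\|H-\mu\|^2)^{1/2}\le\sigma,\quad\|v\|\le t.\tag{E.1}$$
Feasibility implies $t\le\sigma\sqrt{p/n}$.

Take $u_0,\tau_0$ as in Appendix B, and add the nonpositive quantity $\tau_0(\|v\|-t)$ to $\mathcal J$. By (A.4),
$$EP_0(H)-\tau_0t\ge-\lambda\sqrt{k/n}\,\|\mu\|-\sigma(E\|\zeta^{\tau_0}\|^2/n)^{1/2}.$$
Together with (A.1)–(A.3) and Lemma A.3, this gives, for large $n$,
$$\mathcal J\ge\Delta(\|\mu\|+\sigma)/2-C .$$
Zero is feasible and has value zero. By weak compactness a minimizer exists, and $\|\mu\|+\sigma$ is uniformly bounded over all minimizers.

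The program is strictly feasible, so there are Lagrange multipliers $A,\tau\ge0$ for its two constraints. Stationarity provides $u\in\partial\rho(e)$ and $\varsigma\in\partial\|\cdot\|_1(\beta_0+H)$ almost surely such that, with $m=E[ux]$,
$$u\in\tau\,\partial\|v\|,\qquad A=-E[uZ],\qquad\lambda\varsigma/\sqrt n=m+\tau g/\sqrt n-Ad.\tag{E.2}$$
Here $d$ is a subgradient of $H\mapsto(E\|H-EH\|^2)^{1/2}$, so $Ed=0$ and $E\|d\|^2\le1$. Both $A$ and $\|m\|$ are at most $\|u\|\le\tau$.

*The multiplier $\tau$ is bounded below.* Suppose $\tau\to0$ along a subsequence, and let $\pi_j=\mathbb P(\beta_{0j}+H_j\ne0)$. By (E.2),
$$n^{-1}\sum_j\pi_j\le n^{-1}E\|\varsigma\|^2\to0 .$$
We have $E[g_jH_j]\le2\pi_j^{1/4}\operatorname{Var}(H_j)^{1/2}$. This is immediate for $\pi_j>1/2$. Otherwise it follows from Hölder's inequality and $E(\beta_{0j}+H_j)^2\le2\operatorname{Var}(H_j)$.

Summing over $j$ gives $t\to0$, and so $\|v\|\to0$. By Assumption 4, $\mathbb P(|e|>a)\ge1/2$ eventually, for some fixed $a>0$. On that event $|u|\ge\min\{\rho(a),\rho(-a)\}/a$. This contradicts $\|u\|\le\tau\to0$.

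*The multiplier $A$ is bounded below.* Subtract the mean from the last equation in (E.2). Since $|\varsigma_j-E\varsigma_j|\le2$, we get $A\ge\sqrt{p/n}\,\|\eta(\tau Z;2\lambda)\|$.

*The scale $\sigma$ is bounded below.* Suppose $\sigma\to0$ along a subsequence. Then $\|\sigma Z+v\|\to0$. Let $\psi$ be the right derivative of $\rho$, and let $r_0=\xi-x^T\mu$. On $\{|\sigma Z+v|<a\}$,
$$|u-\psi(r_0)|\le\psi(r_0+a)-\psi(r_0-a).$$
The mean of the right side is at most $2\sup_y\mathbb P(|r_0-y|\le a)$. Assumption 4 therefore gives $\|u-\psi(r_0)\|\to0$. Since $r_0$ is independent of $Z$, we get $A\to0$, a contradiction.

Both multipliers are positive, so both constraints are active. Hence $d=(H-\mu)/\sigma$. With $\omega=A/\sigma$, the last equation in (E.2) is the formula for $H$ in (2.3). Stein's identity gives
$$t=\frac{\tau}{n\omega}E\|\beta_0+H\|_0,\qquad\text{where }\ 2p\,\Phi(-\lambda/\tau)\le E\|\beta_0+H\|_0\le p .$$
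Thus $\|v\|=t>0$. It follows that $\|u\|=\tau\le1$ and $v=bu$ with $b=t/\tau$. Then $u=\psi_b(r)$, and (2.4) holds with all the stated bounds.

Conversely, any solution of (2.4) satisfies (E.2) with $v=bu$, $A=\sigma\omega$ and both constraints active. It is therefore a minimizer of (E.1), and the same bounds apply to it. ∎

### Proof of Theorem 2.1

Fix $R\ge1+\sup_n(\|\mu\|+\sigma)$. Let $e=r-bu$, and let $\mathcal J_*$ be the value of (E.1).

*Step 1: residual signs identify $(\mu,\sigma)$.* We claim that for each $\nu_1>0$ there is $c(\nu_1)>0$, independent of $n$, with the following property. Let $r'=\xi-x^T\mu'-\sigma'Z$, where $0\le\sigma'\le R$ and $\|\mu'-\mu\|+|\sigma'-\sigma|\ge\nu_1$. Then
$$E(-ur')_+\ge c(\nu_1).\tag{E.3}$$

Write $r'=(\sigma'/\sigma)r+Y$, where
$$Y=(1-\sigma'/\sigma)r_0-x^T(\mu'-\mu),\qquad r_0=\xi-x^T\mu .$$
The variable $Y$ does not involve $Z$. By Assumption 3, $\mathbb P(|r_0|\le C_1)\ge(1-\kappa)/2$ for some constant $C_1$. There is $c_1>0$ such that
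$$\mathbb P(|r_0|\le C_1,\ |Y|\ge c_1)\ge(1-\kappa)/4.\tag{E.4}$$
To see this, fix a small $a>0$. If $|1-\sigma'/\sigma|\ge a$, apply Assumption 4. Otherwise $\|\mu'-\mu\|\ge\nu_1/2$, and $|Y|\ge|x^T(\mu'-\mu)|-aC_1$ on $\{|r_0|\le C_1\}$. Gaussian anti-concentration then gives (E.4).

Choose $c_2>0$ with $2c_2R/\sigma\le c_1/2$ for all large $n$. Condition on $(x,\xi)$ in the event (E.4), so that $r\sim N(r_0,\sigma^2)$. With conditional probability bounded below, $r$ has the sign opposite to $Y$ and $c_2\le|r|\le2c_2$. In that case $r'$ has the sign of $Y$, and $|r'|\ge c_1/2$.

On the other hand, $u$ has the sign of $r$, and $|u|$ is bounded below. Indeed, $|r|=|e|+b|u|$, so either $b|u|\ge c_2/2$ or $|e|\ge c_2/2$. This proves (E.3).

*Step 2: growth of the comparison objective.* Let $V\supset\operatorname{span}(\mu,m)$ have bounded dimension, and let $\mathcal A$ be the function of Lemma A.2 associated with $F$. We use $r,u,e$ also for the vectors of their values at $(x_i,\xi_i,Z_i)$. Concentration and (2.4) give
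$$\|H_V-\mu\|=o(1),\qquad\sigma_H=\sigma+o(1),\qquad t_H=b\tau+o(1),\qquad\|u\|_n=\tau+o(1).$$
Choosing $v=bu$ shows that
$$\mathcal A(H)\le\mathcal J_*+o(1).\tag{E.5}$$

Now let $\|h\|\le R$, and let $v$ attain $\mathcal A(h)$ with $\|v\|_n\le(t_h)_+\le C$. Put $r'=\boldsymbol\xi-Xh_V-\sigma_h\mathbf Z$ and $e'=r'-v$. Since $u\in\partial\rho(e)$, $\rho(e')\ge0$ and $ue\ge\rho(e)$,
$$\rho(e')-\rho(e)\ge u(e'-e)+(-ue')_+ .$$
Uniformly in $h$ and $v$,
$$\langle u(e'-e)\rangle=-m^T(h-\mu)+\sigma\omega(\sigma_h-\sigma)-\langle uv\rangle+b\tau^2+o(1).$$
The vector $m+\tau g/\sqrt n-\omega(H-\mu)$ is a subgradient of $P$ at $H$, so
$$P(h)-P(H)\ge m^T(h-\mu)+\tau(t_h-b\tau)-\omega(H_\perp^Th_\perp-\sigma^2)-o(1).$$
Add these relations and use $(\|v\|_n-t_h)_+\ge\|u\|_n(\|v\|_n-t_h)$. We obtain
$$\mathcal A(h)-\mathcal J_*\ge\langle(-ue')_+\rangle+\big(\|u\|_n\|v\|_n-\langle uv\rangle\big)+\omega\big(\sigma\sigma_h-H_\perp^Th_\perp\big)-o(1).\tag{E.6}$$
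Each of the three terms is nonnegative up to $o(1)$.

Suppose $\mathcal A(h)\le\mathcal J_*+\nu_2$, where $0<\nu_2<1$. Write $v=b'u+\tilde v$, where $b'u$ is the projection of $v$ onto the ray $\{au:a\ge0\}$. The second term of (E.6) gives $\|\tilde v\|_n\le C\sqrt{\nu_2}$.

Since $ur'=ue'+b'u^2+u\tilde v$, the first term then gives $\langle(-ur')_+\rangle\le C\sqrt{\nu_2}$. This average concentrates uniformly in $(h_V,\sigma_h)$, because $(-ur')_+\le|r'-r|$. If $\nu_2$ is small enough in terms of $\nu_1$, (E.3) forces
$$\|h_V-\mu\|+|\sigma_h-\sigma|<\nu_1 .$$
Finally,
$$\|h_\perp-H_\perp\|^2=(\sigma_h-\sigma)^2+2(\sigma\sigma_h-H_\perp^Th_\perp)+o(1),$$
and the third term of (E.6) controls the middle term here. Taking also $\nu_2\le\nu_1^2$, we conclude that w.o.p.
$$\|h\|\le R,\quad\mathcal A(h)\le\mathcal J_*+\nu_2\quad\Longrightarrow\quad\|h-H\|\le C\nu_1.\tag{E.7}$$
Neither $C$ nor $\nu_2$ depends on $V$. Its dimension affects only the $o(1)$ terms.

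*Step 3: return to the estimator.* Choose $\nu_1$ with $C\nu_1<\min(\nu,1)/2$, and choose $\nu_2$ as in Step 2. Then choose $V\supset\operatorname{span}(\mu,m)$ by Lemma A.1 with tolerance $\nu_2/4$. Let
$$D=\{h:\|h\|\le R,\ |f_n(h)-Ef_n(H)|\ge\nu\}\cup\{h:\|h\|=R\}.$$
Gaussian concentration gives $f_n(H)=Ef_n(H)+o(1)$ and $\|H\|\le R-1+o(1)$. By (E.5) and (E.7), w.o.p.
$$\min_D\mathcal A>\mathcal J_*+\nu_2,\qquad\min_{\|h\|\le R}\mathcal A<\mathcal J_*+\nu_2/4 .$$
Lemmas A.2 and A.1 give $\min_DF>\min_{\|h\|\le R}F$ w.o.p. Since $F$ is convex and $D$ contains the sphere of radius $R$, every global minimizer lies inside the ball and outside $D$. This is the first assertion.

For the second, take $f_n=\|\cdot\|$. Use $(E\|H\|)^2=\|\mu\|^2+\sigma^2+o(1)$ and the Borel–Cantelli lemma. ∎
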